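# H-caps: The Exact Price of Fairness in Byzantine-Robust Distributed Learning on Heterogeneous Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair learner gives extra weight to users with high losses, and Byzantine users can claim that weight by lying. The H-nobs algorithm of Zhou, Xu, Wang and Tian has convergence guarantees in this setting, but only for decomposable objectives, a Byzantine fraction $\alpha<1/3$, and an error that does not vanish with $\alpha$. We improve its three convergence theorems and determine how the best possible error depends on the fairness objective. We allow every smooth symmetric objective in which users compete for one unit of weight. Examples are the average, the tilted loss, and smoothed superquantile, Gini and min-max objectives. Let $\sigma$ bound the gradient heterogeneity of $m$ users, and let $\psi(j)$ be the largest total weight that $j$ users can receive. For $\alpha\le 1/4$, the minimax floor of the gradient norm is exactly $\psi(2\alpha m)\,\sigma/(1-2\alpha)$ in every dimension. We also find the exact floors for convex and strongly convex objectives and approach them at accelerated rates. For $1/4<\alpha<1/2$, our bounds are tight up to absolute constants. For $q$-FFL, written as a power mean, the floor is $\Theta(\alpha^{1/(q+1)}\sigma)$.

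## 1 Introduction

In distributed learning, a server trains one model on data held by many users. The model should serve its worst-off users well (egalitarian fairness), and training should survive users who send arbitrary messages (Byzantine robustness). Zhou et al. [1] pursue both goals with H-nobs, which combines a fairness-promoting objective with norm-based screening. They prove convergence for nonconvex, convex and strongly convex objectives. Their theorems leave three questions open.

The first question is "*Can robustness be certified when the weight of one user depends on the losses of the others?*" H-nobs needs the objective to be an average of local terms. Min-max, tilted and superquantile objectives instead compare users with one another. A false loss report then changes the weights of honest users too.

The second question is "*Which part of the error is unavoidable?*" With the best choice of parameters, Theorem 1 of [1] gives a gradient-norm floor of $\frac{1-\alpha}{1-3\alpha}\sigma$. Theorem 2 there also assumes bounded iterates, and Theorem 3 needs $\alpha$ to be smaller than the inverse condition number. No lower bound on the learning error accompanies these results.

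The third question is "*How much more error does a fairer objective force?*" The conflict between the two goals is examined in [1] through experiments. To our knowledge, no formula for it is known.

**Our contributions.** We propose H-caps, which clips gradients and caps the fairness weights. Its main new ingredient is a rule for screening the weights. Using the reported losses at face value can misallocate weight $2\psi(f)$, where $f=\alpha m$. Our rule reduces this to $\psi(2f)$, which is optimal. The results are as follows.

- We prove three convergence theorems for all $\alpha<1/2$ and a class of objectives that contains the decomposable ones. They need neither bounded iterates nor a restriction on the condition number.
- We prove a lower bound for each objective in the class, valid against every algorithm. For $\alpha\le1/4$ it matches all three floors, including their constants.
- For $q$-FFL, we determine the gradient floor up to an absolute constant and, for $\alpha\le 1/4$, the distance floor exactly. The assumptions concern only the original losses.

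## 2 Related work

### 2.1 Fairness in federated learning

Common egalitarian objectives are the largest loss [2], the $q$-FFL power sum [3], the tilted loss [4] and the superquantile [5]. Their conflict with robustness was pointed out in [6], which responds by personalizing models. H-nobs [1] keeps a single model and is the closest work to ours.

More recently, FUSE [7] screens $q$-FFL updates using trusted data. It recovers the honest set under label skew when the attacks are geometrically separated from honest updates. FairMean [8] considers label poisoning. In centralized learning, DORO [9] treats outliers in superquantile-type risks under moment assumptions on the loss. We consider arbitrary attacks, use no trusted data, and ask for the exact optimization error.

### 2.2 Byzantine-robust techniques

Optimal error bounds have mainly been studied for the average loss. Under mean-square heterogeneity, the optimal gradient floor has order $\sqrt\alpha$ for small $\alpha$ [10, 11, 12], and accelerated methods are analyzed in [13, 14]. Under the per-user bound of [1], the order $\alpha\sigma$ already follows from resilient averaging [15]. Upper and lower bounds for aggregation under such a bound also appear in [16]. We therefore claim no novelty for that order, or for acceleration itself. What is new is the exact dependence on the fairness objective.

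Our gradient step combines the recentering of centered clipping [17] with an order-statistic radius, as in adaptive robust clipping [18]. The model update is a standard accelerated scheme [19, 20]. The lower bounds use two indistinguishable instances, as in [10, 12].

## 3 Proposed framework

### 3.1 Basic setting

**Data division.** User $i\in[m]=\{1,\dots,m\}$ has a differentiable loss $F_i:\mathbb R^d\to\mathbb R$, and $F=\frac1m\sum_iF_i$. As in [1], the objective involves the true losses of all $m$ users. The target is thus the model that would be trained without an attack.

**Byzantine attack.** The server knows an upper bound $f=\alpha m$ on the number of Byzantine users, where $f$ is an integer and $1\le f<m/2$. Since such users may act honestly, we take the Byzantine set $\mathcal B$ to have size exactly $f$. Its complement is $\mathcal M$. In each round, user $i$ reports a number $v_i$ and a vector $g_i$. Honest users report their loss and gradient at the broadcast model, and the other reports are arbitrary.

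### 3.2 Proposed algorithm

**Fairness-aware objective.** We minimize
$$H(\theta)=\Phi\big(F_1(\theta),\dots,F_m(\theta)\big).$$

**Definition 1.** *A continuously differentiable $\Phi:\mathbb R^m\to\mathbb R$, with weights $w(v)=\nabla\Phi(v)$, is a fairness function if:*

1. *the weights are nonnegative and sum to one;*
2. *$\Phi$ is invariant under permutations of its arguments;*
3. *$w_i(v)$ is nonincreasing in $v_j$ for every $j\ne i$.*

The last condition is submodularity: when one user becomes worse off, nobody else gains priority. The chain rule gives $\nabla H=\sum_iw_i\nabla F_i$. The setting of [1] is recovered by taking $\Phi$ to be the average and $F_i$ to be the local objective called $H_i$ there. Section 4.3 gives further examples.

For $\mathcal T\subseteq[m]$ and $i\notin\mathcal T$, define
$$\psi(j)=\sup_v\sum_{i=1}^jw_i(v),\qquad w_i^{\mathcal T}(v)=\lim_{s\to\infty}w_i(v+s\mathbf 1_{\mathcal T}).$$
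The limit exists by monotonicity. It is the weight left to user $i$ when the users in $\mathcal T$ have arbitrarily large losses.

**Weight screening.** Algorithm 1 first caps the weights. It then supposes that the highest reported losses are infinite, one after another, until the total weight falls to a prescribed budget. Appendix A shows that Step 3 is always possible.

---
**Algorithm 1** Weight Screening

**Input:** reported losses, relabeled so that $v_1\ge\dots\ge v_m$. **Output:** weights $a$.

1. Set the cap $\tau=\psi(2f+1)-\psi(2f)$ and the budget $\mu=1-\psi(2f)+2f\tau$.
2. For $j=0,\dots,2f$ and $i\in[m]$, set $b_i^j=w_i^{[\min\{j,\,i-1\}]}(v)$ and $a_i^j=\min\{\tau,b_i^j\}$, where $[0]=\emptyset$.
3. Find $\ell\in\{1,\dots,2f\}$ with $\sum_ia_i^{\ell-1}\ge\mu\ge\sum_ia_i^\ell$.
4. Return a convex combination $a$ of $a^{\ell-1}$ and $a^\ell$ with $\sum_ia_i=\mu$.

---

**Norm-based clipping.** Let $r(z)$ be the $(f+1)$-th largest of the distances $\|g_i-z\|$. Let $P_z$ be the projection onto the ball with center $z$ and radius $r(z)$. Algorithm 2 finds a robust center and gives it the weight $1-\mu$ that Algorithm 1 withheld.

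---
**Algorithm 2** Fair Aggregation

**Input:** reports $(v_i,g_i)$, number of passes $K\ge0$. **Output:** $G$.

1. Let $z_0$ minimize $r(z)$ over $z\in\{g_1,\dots,g_m\}$.
2. For $j=0,\dots,K-1$, set $z_{j+1}=\frac1m\sum_iP_{z_j}(g_i)$.
3. With $z=z_K$ and $a$ from Algorithm 1, return $G=z+\sum_ia_i\,(P_z(g_i)-z)$.

---

This takes $O(m^2d+Kmd)$ operations and $2f+1$ evaluations of limiting weight vectors. It does not use $\sigma$. When $\Phi$ is the average, $a_i=1/m$ and no loss reports are needed.

---
**Algorithm 3** H-caps

**Input:** $x_0=\theta_0$, smoothness constant $L_H$, parameters $\gamma_t\in(0,1]$ and $\lambda\ge0$, anchors $u_t$.

For $t=0,\dots,T-1$:

1. Broadcast $y_t=(1-\gamma_t)\theta_t+\gamma_tx_t$ and compute $G_t$ from the reports by Algorithm 2.
2. Set $x_{t+1}=\dfrac{L_H\gamma_tx_t+\lambda u_t-G_t}{L_H\gamma_t+\lambda}$.
3. Set $\theta_{t+1}=(1-\gamma_t)\theta_t+\gamma_tx_{t+1}$.

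---

With $\gamma_t=1$ and $\lambda=0$, this is gradient descent with step $1/L_H$.

## 4 Convergence analysis

We first bound the aggregation error, then state the convergence theorems, and finally show that their floors cannot be lowered. Throughout, $\Phi$ is any fairness function and $\alpha<1/2$.

### 4.1 Preliminaries

The key property of weight screening is the following. Both lemmas of this section are proved in Appendix A.

**Lemma 1.** *Let $a$ be the output of Algorithm 1 on $v$. Let $\bar v$ be any vector that agrees with $v$ on $\mathcal M$, and let $w=w(\bar v)$. Then*
$$\sum_{i\in\mathcal M}|a_i-w_i|+\sum_{i\in\mathcal B}(a_i+w_i)\le\psi(2f).\tag{1}$$

We use the two basic assumptions of [1].

**Assumption 1.** *There is $\sigma>0$ with $\max_{i\in[m]}\|\nabla F_i(\theta)-\nabla F(\theta)\|\le\sigma$ for all $\theta$.*

**Assumption 2.** *$H$ is $L_H$-smooth and has a minimizer $\theta^*$.*

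Theorems 1–3 use Assumption 1 only at the broadcast points.

**Lemma 2.** *Under Assumption 1, the output of Algorithm 2 satisfies*
$$\|G-\nabla H\|\le\delta:=c_K\,\psi(2f)\,\sigma,\qquad c_K=\frac{1-(2\alpha)^K}{1-2\alpha}+4(2\alpha)^K.\tag{2}$$

Here $c_0=4$ for every $\alpha$. For $\alpha\le1/4$ we have $c_K\le\frac1{1-2\alpha}+3\cdot2^{-K}$.

### 4.2 Main theorems

**Nonconvex losses.** The first theorem needs no convexity. Its proof is in Appendix B.

**Theorem 1.** *Suppose that Assumptions 1–2 hold. With $\gamma_t=1$ and $\lambda=0$, Algorithm 3 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla H(\theta_t)\|^2\le\frac{2L_H}{T}\big[H(\theta_0)-H(\theta^*)\big]+\delta^2.\tag{3}$$

**Convex losses.** A bound on the initial distance replaces the assumption of [1] that all iterates stay bounded. The proof is in Appendix C.

**Assumption 3.** *$H$ is convex and $\|\theta_0-\theta^*\|\le D$.*

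**Theorem 2.** *Suppose that Assumptions 1–3 hold and $D>\delta/L_H$. Take $u_t=\theta_0$, $\lambda=\delta/(D-\delta/L_H)$, $\gamma_0=1$ and $\gamma_{t+1}^2=(1-\gamma_{t+1})\gamma_t^2$. Then*
$$H(\theta_T)-H(\theta^*)\le\frac{2L_HD^2}{(T+1)^2}+\delta D-\frac{\delta^2}{2L_H}.\tag{4}$$

If $D\le\delta/L_H$, the server can return $\theta_0$, whose excess loss is at most $L_HD^2/2$.

**Strongly convex losses.** Strong convexity gives an accelerated linear rate. The proof is in Appendix D.

**Assumption 4.** *$H$ is $\lambda_H$-strongly convex.*

**Theorem 3.** *Suppose that Assumptions 1, 2 and 4 hold, and let $0<\varepsilon<1$. Take $u_t=y_t$, $\lambda=\lambda_H$ and $\gamma_t=\gamma=\big(1+\sqrt{L_H/(\varepsilon\lambda_H)}\big)^{-1}$. Then*
$$\frac{\lambda_H}2\|\theta_T-\theta^*\|^2\le H(\theta_T)-H(\theta^*)\le2(1-\gamma)^T\big[H(\theta_0)-H(\theta^*)\big]+\frac{\delta^2}{2(1-\varepsilon)\lambda_H}.\tag{5}$$

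**Observations.** We call the limit of a bound as $T,K\to\infty$ (and then $\varepsilon\to0$) its *floor*. For $\alpha>3/8$, keeping $K=0$ gives a smaller one. The Byzantine fraction does not appear in the decaying terms of (3)–(5), whereas it slows all three rates in [1]. Only Theorem 2 uses $\sigma$ for tuning.

### 4.3 Discussion

**The tightness of Theorems 1–3.** Define
$$k_*=\min\{2f,\lfloor m/2\rfloor\},\qquad\delta_*=\frac{\psi(k_*)}{1-k_*/m}\,\sigma.$$
The next theorem covers every algorithm, including randomized ones that know all the constants, run for any number of rounds, or ask users for their entire loss functions. Its proof is in Appendix E.

**Theorem 4.** *Fix a fairness function $\Phi$, a dimension $d\ge1$, constants $0<\lambda_H<L_H$ and $0<\delta'<\delta_*$, and an algorithm with output $\hat\theta$.*

*(i) There are losses satisfying Assumptions 1, 2 and 4, and an attack, for which*
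$$\mathbb E\|\nabla H(\hat\theta)\|\ge\delta',\qquad\mathbb E\|\hat\theta-\theta^*\|\ge\frac{\delta'}{\lambda_H},\qquad\mathbb EH(\hat\theta)-H(\theta^*)\ge\frac{\delta'^2}{2\lambda_H}.$$

*(ii) If $D\ge\delta'/L_H$, there are losses satisfying Assumptions 1–3, and an attack, for which*
$$\mathbb EH(\hat\theta)-H(\theta^*)\ge\delta'D-\frac{\delta'^2}{2L_H}.$$

For $\alpha\le1/4$ we have $k_*=2f$, so
$$\lim_{K\to\infty}\delta=\delta_*=\frac{\psi(2f)}{1-2\alpha}\,\sigma.\tag{6}$$
All three floors are therefore exactly minimax. In Theorem 1, the output is taken to be a uniformly random iterate.

For $\alpha>1/4$ we have $2f\le2k_*$ and $1-k_*/m\le2/3$. Since $\psi$ is concave (Appendix A), $\psi(2f)\le2\psi(k_*)$. Hence $K=0$ already gives $\delta\le\frac{16}3\delta_*$.

**The price of fairness.** Table 1 evaluates (6), using $\psi(j)=\lim_{s\to\infty}\Phi(s\mathbf 1_{[j]})/s$. This identity follows from Fact 2 in Appendix A.

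Table 1: Exact minimax floor of $\|\nabla H\|/\sigma$ for $\alpha\le1/4$.

| Objective $\Phi(v)$ | $\psi(j)$ | Floor |
|---|---|---|
| Average | $j/m$ | $\frac{2\alpha}{1-2\alpha}$ |
| Gini, $\frac1{m^2}\sum_{i,l}\max\{v_i,v_l\}$ | $1-(1-j/m)^2$ | $\frac{4\alpha(1-\alpha)}{1-2\alpha}$ |
| Mean of the $sm$ largest losses [5] | $\min\{1,j/(sm)\}$ | $\frac{\min\{1,2\alpha/s\}}{1-2\alpha}$ |
| Largest loss [2], or tilted loss with any positive tilt [4] | $1$ for $j\ge1$ | $\frac1{1-2\alpha}$ |

For a nonsmooth entry, the result applies to $\mathbb E\,\Phi(v+\nu\xi)$, where $\xi$ is standard Gaussian and $\nu>0$ is arbitrary. These entries are convex combinations of means of largest coordinates, so they are symmetric and submodular. Smoothing preserves both properties and the normalization of the weights. It changes $\Phi$ by a bounded amount, so it preserves $\psi$ too.

Thus protecting the worst fraction $s$ of users multiplies the floor by exactly $1/s$, until $s$ reaches $2\alpha$. For smaller $s$, and for min-max and tilted objectives, Algorithm 1 returns $a=0$. In those cases no use of the loss reports can improve the worst-case floor.

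**The advantages over H-nobs.** For decomposable objectives, the gradient floor falls from $\frac{1-\alpha}{1-3\alpha}\sigma$ to $\frac{2\alpha}{1-2\alpha}\sigma$. At $\alpha=0.2$, the value used in the experiments of [1], these are $2\sigma$ and $\frac23\sigma$. The conditions $\alpha<1/3$ and $\alpha<1/(1+2L_H/\lambda_H)$ both become $\alpha<1/2$.

**Why capping alone is not enough.** Take the Gini objective with $4f<m$ and equal reported losses. Every weight is $1/m\le\tau$, so the cap changes nothing. If the true Byzantine losses are very large, the left side of (1) for these weights approaches $2\psi(f)>\psi(2f)$. Steps 2–4 of Algorithm 1 remove this excess.

## 5 Application to $q$-FFL

### 5.1 Setup

H-nobs treats $q$-FFL by imposing its assumptions on $F_i^{q+1}/(q+1)$. For $q>0$ they can fail globally even for the losses $1+\frac12(\theta\pm1)^2$. We place the assumptions on the $F_i$ and study the power mean
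$$N(\theta)=\Big(\frac1m\sum_iF_i(\theta)^{q+1}\Big)^{1/(q+1)},$$
which has the same minimizers as $q$-FFL. Its weights need not sum to one, so it requires a separate rule.

Replace nonpositive loss reports by $1$, and let $v_{(2f)}$ be the $2f$-th largest report. With $z=z_0$ from Algorithm 2, set
$$a_i=\min\{v_i,v_{(2f)}\}^q,\qquad G_t=\frac{\sum_ia_iP_z(g_i)}{\sum_ia_i},\qquad\theta_{t+1}=\theta_t-\eta\frac{G_t}{\|G_t\|}.\tag{7}$$
The reports are collected at $\theta_t$, and no step is taken if $G_t=0$.

### 5.2 Guarantees

The proof of the next theorem is in Appendix F.

**Theorem 5.** *Let $q>0$. Consider positive, twice continuously differentiable, $L$-smooth losses $F_i$ that satisfy Assumption 1.*

*(i) If $N(\theta_0)\le\Delta$ and $\eta=\sqrt{2\Delta/((2q+1)LT)}$, then (7) satisfies*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla N(\theta_t)\|\le\sqrt{\frac{2(2q+1)L\Delta}{T}}+48\,\alpha^{1/(q+1)}\sigma.$$

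*(ii) Every algorithm has $\mathbb E\|\nabla N(\hat\theta)\|\ge\alpha^{1/(q+1)}\sigma$ for some such losses and some attack.*

*(iii) If $F$ is also $\lambda_F$-strongly convex and $\alpha\le1/4$, the minimax floor of the distance to a $q$-FFL minimizer is exactly $\frac{\sigma}{(1-2\alpha)\lambda_F}$.*

### 5.3 Summary and discussion

Moving from the average to $q=1$ changes the gradient floor from order $\alpha\sigma$ to order $\sqrt\alpha\,\sigma$. The location of the minimizer is more fragile still: one Byzantine user forces an error of at least $\sigma/\lambda_F$.

Our results have three limitations. First, the exact constants remain open for $\alpha>1/4$ and for Theorem 5(i)–(ii). Second, the hard instances for nonuniform weights use large gaps between users' losses, so a known bound on these gaps may allow smaller floors. Third, we assume exact local gradients, as in [1], and report no experiments.

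## 6 Conclusion

We extended the convergence theorems of H-nobs to all $\alpha<1/2$ and to objectives whose weights depend on every user's loss. For $\alpha\le1/4$ the resulting floors are exactly optimal. They depend on the fairness function only through the largest weight that it can give to $2\alpha m$ users.

# Appendices

## A Proofs of Lemmas 1 and 2

### A.1 Properties of the weights

Since the weights sum to one, $\Phi(v+c\mathbf 1)=\Phi(v)+c$, and hence $w(v+c\mathbf 1)=w(v)$.

**Fact 1.** *For $i\notin\mathcal T$, $w_i^{\mathcal T}(v)$ is the infimum of $w_i(u)$ over all $u$ that agree with $v$ outside $\mathcal T$. In particular, it does not increase when $\mathcal T$ grows.*

Indeed, every such $u$ satisfies $u\le v+s\mathbf 1_{\mathcal T}$ for large $s$, with equal $i$-th coordinates.

**Fact 2.** *For every $v$, $\sum_{i\notin\mathcal T}w_i^{\mathcal T}(v)=1-\psi(|\mathcal T|)$.*

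Let $W(u)=\sum_{i\in\mathcal T}w_i(u)$. It is nonincreasing in the coordinates outside $\mathcal T$. Since $W=1-\sum_{i\notin\mathcal T}w_i$, it is nondecreasing in the coordinates inside $\mathcal T$. Given $u$, choose $c$ with $u+c\mathbf 1\ge v$. For large $s$ we then have $W(v+s\mathbf 1_{\mathcal T})\ge W(u+c\mathbf 1)=W(u)$. So $W(v+s\mathbf 1_{\mathcal T})$ tends to $\sup W$, which equals $\psi(|\mathcal T|)$ by symmetry.

**Fact 3.** *If $v_1\ge\dots\ge v_m$, $i\notin\mathcal T$ and $j\le\min\{|\mathcal T|,i-1\}$, then $w_i^{\mathcal T}(v)\le w_i^{[j]}(v)$.*

By Fact 1 we may assume $|\mathcal T|=j$. For $s\ge v_1$, obtain $u$ from $v$ by setting the coordinates in $\mathcal T$ to $s$. Obtain $u'$ likewise from $[j]$. Pair the indices in $\mathcal T\setminus[j]$ with those in $[j]\setminus\mathcal T$, and swap the paired coordinates of $u$. No swap involves $i$, so $w_i$ is unchanged. Because $v$ is sorted, the resulting vector dominates $u'$. Thus $w_i(u)\le w_i(u')$. Now let $s\to\infty$.

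**Fact 4.** *$\psi$ is nondecreasing and concave on $\{0,\dots,m\}$, with $\psi(0)=0$ and $\psi(m)=1$.*

For $j\le m-1$, Fact 2 gives
$$w_m^{[j]}(se_m)=1-\psi(j)-\sum_{j<i<m}w_i^{[j]}(se_m),$$
where $e_m$ is the last coordinate vector. As $s\to\infty$, each term of the sum tends to $w_i^{[j]\cup\{m\}}(0)$ by Fact 1. So the sum tends to $1-\psi(j+1)$, and
$$\psi(j+1)-\psi(j)=\lim_{s\to\infty}w_m^{[j]}(se_m).$$
This is nonnegative, and it is nonincreasing in $j$ by Fact 1.

### A.2 Proof of Lemma 1

All limiting weights below are evaluated at the sorted report vector $v$.

**The algorithm is well defined.** Concavity gives $\psi(j)\le\psi(2f)+(j-2f)\tau$ for all $j$, that is, $1-\psi(j)\ge\mu-j\tau$. For any $\mathcal T$, let $\mathcal S=\{i\notin\mathcal T:w_i^{\mathcal T}>\tau\}$. Facts 1 and 2 give
$$\sum_{i\notin\mathcal T}\min\{\tau,w_i^{\mathcal T}\}\ge|\mathcal S|\tau+1-\psi(|\mathcal T|+|\mathcal S|)\ge\mu-|\mathcal T|\tau.\tag{8}$$
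Taking $\mathcal T=\emptyset$ shows $\sum_ia_i^0\ge\mu$. Fact 2 shows $\sum_ia_i^{2f}\le2f\tau+1-\psi(2f)=\mu$. Hence $\ell$ exists. By Fact 1, $b_i^j$ is nonincreasing in $j$, so $0\le a_i^\ell\le a_i\le a_i^{\ell-1}\le\tau$.

**The overlap between $a$ and $w$.** Let
$$\mathcal C=\{i\in\mathcal M:a_i=\tau\le w_i\},\qquad\mathcal T=\mathcal B\cup\mathcal C,\qquad k=|\mathcal T|.$$
Since $\bar v$ agrees with $v$ outside $\mathcal T$, Fact 1 gives $w_i\ge w_i^{\mathcal T}$ for $i\notin\mathcal T$. We claim that
$$\sum_{i\notin\mathcal T}\min\{a_i,w_i\}\ge\mu-k\tau.\tag{9}$$

**Case 1: $k\ge\ell$.** For $i\notin\mathcal T$, Fact 3 gives $w_i^{\mathcal T}\le b_i^\ell$. Thus $a_i\ge a_i^\ell\ge\min\{\tau,w_i^{\mathcal T}\}$. The same lower bound holds for $w_i$, so (9) follows from (8).

**Case 2: $k\le\ell-1$.** For $i\notin\mathcal T$, Fact 3 gives $w_i^{\mathcal T}\le b_i^k$. Define $\zeta_i=0$ for $i\le k$ and $\zeta_i=b_i^k-a_i$ for $i>k$. These numbers are nonnegative because $a_i\le b_i^{\ell-1}\le b_i^k$. We check that $a_i\ge w_i^{\mathcal T}-\zeta_i$ for every $i\notin\mathcal T$.

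- If $i>k$, this is the inequality $w_i^{\mathcal T}\le b_i^k$.
- If $i\le k$, then $b_i^k=b_i^{\ell-1}=b_i^\ell$, so $a_i=\min\{\tau,b_i^k\}$. If $a_i=b_i^k$, we are done. If $a_i=\tau$, then $i\notin\mathcal C$ forces $w_i<\tau$, so $w_i^{\mathcal T}\le w_i<a_i$.

Therefore $\min\{a_i,w_i\}\ge w_i^{\mathcal T}-\zeta_i$ outside $\mathcal T$. Summing, and applying Fact 2 to both $\mathcal T$ and $[k]$, we get
$$\sum_{i\notin\mathcal T}\min\{a_i,w_i\}\ge1-\psi(k)-\sum_{i>k}\big(w_i^{[k]}-a_i\big)=\sum_{i>k}a_i\ge\mu-k\tau.$$
This proves (9).

**Conclusion.** Each of the $k-f$ users in $\mathcal C$ has $\min\{a_i,w_i\}=\tau$. So $\sum_{i\in\mathcal M}\min\{a_i,w_i\}\ge\mu-f\tau$. The left side of (1) equals
$$\mu+1-2\sum_{i\in\mathcal M}\min\{a_i,w_i\}\le1-\mu+2f\tau=\psi(2f).\qquad\blacksquare$$

### A.3 Proof of Lemma 2

For any center $z$, let $\rho(z)=\max_{i\in[m]}\|\nabla F_i-z\|$. One of the $f+1$ farthest reports is honest, so $r(z)\le\rho(z)$. Let $w$ be the true weights and $G(z)=z+\sum_ia_i(P_z(g_i)-z)$. Then
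$$\nabla H-G(z)=\sum_iw_i\big(\nabla F_i-P_z(\nabla F_i)\big)+\sum_i\Big[w_i\big(P_z(\nabla F_i)-z\big)-a_i\big(P_z(g_i)-z\big)\Big].$$

At most $f$ reports lie outside the ball, so at most $2f$ true gradients do. Their total weight is at most $\psi(2f)$, and projection moves each by at most $\rho(z)-r(z)$. The first sum therefore has norm at most $\psi(2f)(\rho(z)-r(z))$. Since $g_i=\nabla F_i$ on $\mathcal M$, Lemma 1 bounds the norm of the second sum by $\psi(2f)r(z)$. Hence
$$\|G(z)-\nabla H\|\le\psi(2f)\,\rho(z).\tag{10}$$

It remains to bound $\rho(z_K)$. True gradients are within $2\sigma$ of one another, so $r(g_i)\le2\sigma$ for honest $i$. Thus $r(z_0)\le2\sigma$. The ball around $z_0$ contains at least $m-f>f$ reports, and so contains an honest one. This gives $\rho(z_0)\le4\sigma$.

Applying (10) to the average, where $a_i=w_i=1/m$, gives $\|z_{j+1}-\nabla F\|\le2\alpha\rho(z_j)$. Therefore $\rho(z_{j+1})\le\sigma+2\alpha\rho(z_j)$, and by induction $\rho(z_K)\le c_K\sigma$. Substituting into (10) proves (2). $\blacksquare$

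## B Proof of Theorem 1

Here $y_t=\theta_t$ and $\theta_{t+1}=\theta_t-G_t/L_H$. As in [1], smoothness gives
$$\begin{aligned}H(\theta_{t+1})&\le H(\theta_t)-\frac1{L_H}\langle\nabla H(\theta_t),G_t\rangle+\frac{\|G_t\|^2}{2L_H}\\&=H(\theta_t)-\frac{\|\nabla H(\theta_t)\|^2}{2L_H}+\frac{\|G_t-\nabla H(\theta_t)\|^2}{2L_H}.\end{aligned}$$
Apply Lemma 2, sum over $t$, and use $H(\theta_T)\ge H(\theta^*)$. $\blacksquare$

## C Proof of Theorem 2

We first derive a one-step inequality for convex $H$ and arbitrary parameters. Fix a point $\bar\theta$ and write
$$E_t=H(\theta_t)-H(\bar\theta),\qquad d_t=\|x_t-\bar\theta\|,\qquad l_t(x)=H(y_t)+\langle\nabla H(y_t),x-y_t\rangle.$$
Since $\theta_{t+1}-y_t=\gamma_t(x_{t+1}-x_t)$, smoothness and $l_t\le H$ give
$$H(\theta_{t+1})\le(1-\gamma_t)H(\theta_t)+\gamma_t\Big[l_t(x_{t+1})+\frac{L_H\gamma_t}2\|x_{t+1}-x_t\|^2\Big].$$
By Lemma 2,
$$l_t(x_{t+1})\le l_t(\bar\theta)+\langle G_t,x_{t+1}-\bar\theta\rangle+\delta d_{t+1}.$$
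The point $x_{t+1}$ minimizes $\langle G_t,x\rangle+\frac\lambda2\|x-u_t\|^2+\frac{L_H\gamma_t}2\|x-x_t\|^2$, which is $(\lambda+L_H\gamma_t)$-strongly convex. Comparing its values at $x_{t+1}$ and $\bar\theta$ gives
$$\langle G_t,x_{t+1}-\bar\theta\rangle+\frac{L_H\gamma_t}2\|x_{t+1}-x_t\|^2\le\frac\lambda2\|\bar\theta-u_t\|^2+\frac{L_H\gamma_t}2d_t^2-\frac{\lambda+L_H\gamma_t}2d_{t+1}^2.$$
Put $Q_t=l_t(\bar\theta)-H(\bar\theta)+\frac\lambda2\|\bar\theta-u_t\|^2$. The three inequalities combine to
$$E_{t+1}\le(1-\gamma_t)E_t+\frac{L_H\gamma_t^2}2\big(d_t^2-d_{t+1}^2\big)+\gamma_t\Big[Q_t+\delta d_{t+1}-\frac\lambda2d_{t+1}^2\Big].\tag{11}$$

Now let $R=D-\delta/L_H$ and $\bar\theta=\theta_0+\frac RD(\theta^*-\theta_0)$. Then $d_0\le R$ and $\|\bar\theta-\theta^*\|\le\delta/L_H$. With $u_t=\theta_0$ and $\lambda=\delta/R$, the bracket in (11) is at most $\lambda R^2/2+\delta^2/(2\lambda)=\delta R$. Hence
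$$\frac{E_{t+1}-\delta R}{\gamma_t^2}\le\frac{1-\gamma_t}{\gamma_t^2}(E_t-\delta R)+\frac{L_H}2\big(d_t^2-d_{t+1}^2\big).$$
The coefficient $(1-\gamma_t)/\gamma_t^2$ is $0$ for $t=0$ and $\gamma_{t-1}^{-2}$ afterwards. Telescoping gives $E_T\le\delta R+\gamma_{T-1}^2L_HR^2/2$.

The recursion for $\gamma_t$ implies $1/\gamma_{t+1}\ge1/\gamma_t+1/2$, so $\gamma_{T-1}\le2/(T+1)$. Smoothness gives $H(\bar\theta)-H(\theta^*)\le\delta^2/(2L_H)$. Since $\delta R+\delta^2/(2L_H)=\delta D-\delta^2/(2L_H)$, we obtain (4). $\blacksquare$

## D Proof of Theorem 3

Use (11) with $\bar\theta=\theta^*$. Since $u_t=y_t$ and $\lambda=\lambda_H$, strong convexity gives $Q_t\le0$. Put
$$B=\frac{\delta^2}{2(1-\varepsilon)\lambda_H},\qquad c=L_H\gamma^2+\gamma\varepsilon\lambda_H,\qquad V_t=E_t+\frac c2d_t^2.$$
For every real $x$ we have $\delta x-\frac{\lambda_H}2x^2\le B-\frac{\varepsilon\lambda_H}2x^2$. So (11) yields
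$$V_{t+1}\le(1-\gamma)E_t+\frac{L_H\gamma^2}2d_t^2+\gamma B.$$
The choice of $\gamma$ gives $L_H\gamma^2=(1-\gamma)^2\varepsilon\lambda_H\le(1-\gamma)\varepsilon\lambda_H$. This implies both $L_H\gamma^2\le(1-\gamma)c$ and $c\le\lambda_H$. The first gives $V_{t+1}\le(1-\gamma)V_t+\gamma B$, and the second gives $V_0\le2E_0$. Therefore $E_T\le2(1-\gamma)^TE_0+B$. The left inequality in (5) is strong convexity. $\blacksquare$

## E Proof of Theorem 4

Translate so that $\theta_0=0$, and fix a unit vector $e$. Let $\mathcal S=[k_*]$ and $b=\sigma/(1-k_*/m)$, so that $\delta_*=\psi(k_*)b$.

**Two indistinguishable instances.** Consider losses of the form
$$F_i^\pm=U+J^\pm\quad(i\in\mathcal S),\qquad F_i^\pm=U\quad(i\notin\mathcal S),\qquad\|\nabla J^\pm\|\le b.\tag{12}$$
A gradient in $\mathcal S$ deviates from the mean by at most $(1-k_*/m)b=\sigma$. Any other deviates by at most $k_*b/m\le\sigma$. So Assumption 1 holds.

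Split $\mathcal S$ into two sets $\mathcal S^+$ and $\mathcal S^-$ of size at most $f$. Let the users in $\mathcal S^\pm$ follow the protocol with loss $U+J^\pm$. This execution arises in instance $+$ when $\mathcal S^-$ is Byzantine, and in instance $-$ when $\mathcal S^+$ is Byzantine. Hence $\hat\theta$ has the same distribution in both.

**Prescribing the objective.** Let $\Gamma(s)=\Phi(s\mathbf 1_{\mathcal S})$. By the proof of Fact 2, $\Gamma'$ is nondecreasing with limit $\psi(k_*)>\delta'/b$. Choose $s_0$ with $\Gamma'(s_0)\ge\delta'/b$. On $[s_0,\infty)$, $\Gamma$ has a continuously differentiable inverse whose derivative is at most $b/\delta'$.

For $R,\kappa>0$, define $h:\mathbb R\to[0,\infty)$ by
$$h(R)=0,\qquad h'(x)=-\min\{\delta',\kappa(R-x)_+\}.$$
It is convex, $\kappa$-smooth and $\delta'$-Lipschitz. Set $J^\pm(\theta)=\Gamma^{-1}\big(\Gamma(s_0)+h(\pm\langle e,\theta\rangle)\big)$. Then $\|\nabla J^\pm\|\le b$. Since $\Phi(v+c\mathbf 1)=\Phi(v)+c$, the objectives are
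$$H^\pm(\theta)=U(\theta)+\Gamma(s_0)+h(\pm\langle e,\theta\rangle).$$

**Part (i).** Take $U=\frac{\lambda_H}2\|\theta\|^2$, $\kappa=L_H-\lambda_H$ and $R=\delta'/\lambda_H+\delta'/\kappa$. Both objectives are $\lambda_H$-strongly convex and $L_H$-smooth. Their minimizers are $\pm(\delta'/\lambda_H)e$. By the triangle inequality, one instance has $\mathbb E\|\hat\theta-\theta^*\|\ge\delta'/\lambda_H$. The other two bounds follow from
$$\|\nabla H(\theta)\|\ge\lambda_H\|\theta-\theta^*\|,\qquad H(\theta)-H(\theta^*)\ge\frac{\lambda_H}2\|\theta-\theta^*\|^2,$$
and Jensen's inequality.

**Part (ii).** Take $U=0$, $\kappa=L_H$ and $R=D$. Then $\pm De$ minimizes $H^\pm$. By convexity, the average of the two excess losses at any point is at least $h(0)=\delta'D-\delta'^2/(2L_H)$. Taking expectations completes the proof. $\blacksquare$

## F Proof of Theorem 5

Put $p=q+1$ and $\omega_i=\frac1m(F_i/N)^q$, so that $\nabla N=\sum_i\omega_i\nabla F_i$. Hölder's inequality gives
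$$\sum_{i\in\mathcal T}\omega_i\le(|\mathcal T|/m)^{1/p}\quad\text{for all }\mathcal T\subseteq[m].\tag{13}$$
Let $s=\sum_i\omega_i$. Then $s\le1$, and $s\ge1/m$ because some $F_i$ is at least $N$.

**Part (i).** Positivity and smoothness give $\|\nabla F_i\|^2\le2LF_i$. Hence
$$\nabla^2N=\sum_i\omega_i\Big(\nabla^2F_i+q\frac{\nabla F_i\nabla F_i^\top}{F_i}\Big)-q\frac{\nabla N\nabla N^\top}N\preceq(2q+1)L\,I.$$

Fix a round. Divide the $a_i$ in (7) by $mN^q$, which leaves $G$ unchanged, and let $\bar a$ be their rescaled cap. Let $\mathcal U$ be the set of honest users among the $2f$ largest loss reports, so that $f\le|\mathcal U|\le2f$. We have $a_i=\bar a\le\omega_i$ on $\mathcal U$, $a_i=\omega_i$ on $\mathcal M\setminus\mathcal U$, and $a_i\le\bar a$ on $\mathcal B$. By (13),
$$\sum_{i\in\mathcal M}|a_i-\omega_i|+\sum_{i\in\mathcal B}(a_i+\omega_i)\le\sum_{i\in\mathcal U\cup\mathcal B}\omega_i+(f-|\mathcal U|)\bar a\le(3\alpha)^{1/p}.\tag{14}$$

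Since $\sum_ia_i(P_z(g_i)-G)=0$,
$$\nabla N-sG=\sum_i\omega_i\big(\nabla F_i-P_z(\nabla F_i)\big)+\sum_i\Big[\omega_i\big(P_z(\nabla F_i)-G\big)-a_i\big(P_z(g_i)-G\big)\Big].$$
As in Appendix A.3, the first sum has norm at most $(2\alpha)^{1/p}(\rho(z)-r(z))$. The point $G$ lies in the clipping ball, so (14) bounds the norm of the second by $2r(z)(3\alpha)^{1/p}$. Using $r(z)\le\rho(z)\le4\sigma$, we get
$$\|\nabla N-sG\|\le\delta_q:=8\sigma(3\alpha)^{1/p}.$$

Let $\hat G=G/\|G\|$, with $\hat G=0$ if $G=0$. Then $\langle\nabla N,\hat G\rangle\ge s\|G\|-\delta_q\ge\|\nabla N\|-2\delta_q$. Thus
$$N(\theta_{t+1})\le N(\theta_t)-\eta\big(\|\nabla N(\theta_t)\|-2\delta_q\big)+\frac{(2q+1)L\eta^2}2.$$
Sum over $t$, substitute $\eta$, and use $N>0$ and $2\delta_q\le48\alpha^{1/p}\sigma$.

**Part (ii).** Fix any $\lambda_F\in(0,L]$. With $\mathcal S$, $b$ and $e$ as in Appendix E, and $C>0$, take
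$$F_i^\pm=C+\frac{\lambda_F}2\Big\|\theta\mp\frac b{\lambda_F}e\Big\|^2\quad(i\in\mathcal S),\qquad F_i^\pm=1+\frac{\lambda_F}2\|\theta\|^2\quad(i\notin\mathcal S).$$
These losses have the form (12), so they satisfy Assumption 1 and are indistinguishable under the attack given there. Writing $s_{\mathcal S}^\pm=\sum_{i\in\mathcal S}\omega_i^\pm$, we have
$$\nabla N^\pm(\theta)=s^\pm\lambda_F\theta\mp s_{\mathcal S}^\pm\,be.\tag{15}$$

If $\lambda_F\|\theta\|\ge2mb$, both gradients have norm at least $b>\sigma$. On the remaining ball, $s^\pm$ and $s_{\mathcal S}^\pm$ tend uniformly to $(k_*/m)^{1/p}$ as $C\to\infty$, because $q>0$. The limiting sum of the two norms is at least $2b(k_*/m)^{1/p}$. This exceeds $2\alpha^{1/p}\sigma$, since $k_*\ge f$ and $b>\sigma$.

So for large $C$, $\|\nabla N^+\|+\|\nabla N^-\|\ge2\alpha^{1/p}\sigma$ everywhere. Taking expectations proves the claim.

**Part (iii).** By (15), the minimizer of $N^\pm$ satisfies $\theta=\pm(s_{\mathcal S}^\pm/s^\pm)(b/\lambda_F)e$. It lies in the ball above, so it tends to $\pm(b/\lambda_F)e$ as $C\to\infty$. The floor is therefore at least $b/\lambda_F$, which equals $\frac{\sigma}{(1-2\alpha)\lambda_F}$ for $\alpha\le1/4$.

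For the upper bound, $N\ge F$ shows that $N$ has a minimizer. At any minimizer, zero is a convex combination of the $\nabla F_i$, so $\|\nabla F\|\le\sigma$ there. That point is thus within $\sigma/\lambda_F$ of the minimizer of $F$. Theorem 3, applied to the average, locates the minimizer of $F$ with floor $\frac{2\alpha\sigma}{(1-2\alpha)\lambda_F}$. The two distances add up to $\frac{\sigma}{(1-2\alpha)\lambda_F}$. $\blacksquare$
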